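# The Kronecker Core by Cancellation: A Short Proof of the Factorization of the Global Empirical NTK

Claude

*Autonomous unpublished manuscript*

## Abstract

Hazelden, Driscoll, Shlizerman and Shea-Brown (2026) proved that the global empirical neural tangent kernel (GeNTK) of a weight-based model factors through $VV^*\otimes I_n$, where $V$ lists the vectors that the weights multiply. We deduce their theorem, with the same hypotheses, propagator and rank bound, from one observation: a change of weights can be cancelled exactly by an additive input. Differentiating this statement gives the factorization. No auxiliary kernel is built, no block operators are multiplied, and the weight Jacobian of the model's constraints is never computed. The same observation shows that the rank bound persists for singular or nonsmooth constraints, provided the state is locally unique and differentiable in the weights.

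## 1 Introduction

**Background and Motivation.** Let $h$ collect all internal activity of a network on a batch of inputs, and let $J$ be its Jacobian in the weights. To first order, a gradient step on a loss $L(h)$ moves the state in the direction $-JJ^*\nabla_hL$. The operator $\mathrm{GeNTK}=JJ^*$ extends the neural tangent kernel of Jacot et al. (2018) from outputs to internal states. The main theorem of Hazelden et al. (2026, Theorem 1) exhibits a Kronecker factor inside this operator for every weight-based model, including recurrent, attention-based and implicit ones. That factor limits the number of directions in which learning can move the state.

**Theoretical Findings.** Suppose that we change the weights and, wherever a weight is used, inject an input that restores the old value of the product. The rest of the model then sees no change, however it is wired. So the linear response to a weight change equals the linear response to a particular injected input. This input is obtained from the weight change by multiplying by $V$, which explains the Kronecker factor.

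- Theorem 1 is the theorem of Hazelden et al., proved by this cancellation.
- Proposition 1 gives a factorization and the same rank bound without their assumption on the constraint Jacobian.

Apart from the chain rule and elementary linear algebra, we use only the implicit function theorem, which is already needed to regard $h$ as a function of the weights.

## 2 Related Work

**Kronecker Structure in the Finite-Width NTK.** Hazelden et al. (2026) first derive a decomposition $\mathcal P\mathcal K\mathcal P^*$ for general constrained models. They apply it on an enlarged state space, compute the resulting block operator, and restrict back. Theirs is the only earlier proof we know of the theorem in this generality, and our definitions are taken from it. Hazelden et al. (2025) treat recurrent models in which each weight is applied once per evaluation of the dynamics. Novak et al. (2022) use the Kronecker form of the Jacobian of a matrix–vector product to compute NTKs of explicit networks efficiently.

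**Weight Perturbations and Injected Inputs.** That a weight gradient is a sum of products of sensitivities and activities is the basis of backpropagation (Rumelhart et al., 1986). Pellegrino et al. (2023) use this to bound the rank of weight updates in recurrent networks. Closest to our argument is the *sensitivity lemma* of Fiete and Seung (2006), which is Equation 6 below for a scalar objective of a dynamical network. They prove it by letting the weights vary in time, applying the chain rule at each time, and integrating. We obtain the relation from an exact invariance, which needs no untying of weights and no order of evaluation.

**Exact Invariances.** For feedforward networks, Wang et al. (2021, Lemma 1) show that updates annihilating the layer inputs leave the features unchanged. Proposition 1 rests on the same idea. Feng et al. (2022) exchange activity changes for weight changes exactly in a dense layer. The scalar form of our cancellation is classical. The solution of $q=b+wf(q)$ is constant along straight lines in the $(w,b)$ plane, so $\partial_wq=f(q)\,\partial_bq$. This identity appears in Laplace's proof of Lagrange's reversion theorem, and the lines are the characteristics of a Burgers-type equation. Our contribution is to show that its matrix form proves the Kronecker-core theorem.

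## 3 The Propagator is the Response to an Injected Input

### 3.1 Weight-Based Models

We fix the task input and omit it from the notation. The state $h$ lies in a real inner product space $S$, and matrices carry the Frobenius inner product. Dimensions are finite here; Appendix A.2 covers the infinite case.

A model is *weight-based* if its parameters form a matrix $W\in\mathbb R^{n\times m}$ and its state is the first component of the solution $z=(h,V,Q)$ of a *lifted system*

$$
\mathcal G(h,V,Q)=0,\qquad Q=VW^\top. \tag{1}
$$

The rows of $V\in\mathbb R^{k\times m}$ are the *weight-sites*, and the rows of $Q\in\mathbb R^{k\times n}$ are their images under $W$. The map $\mathcal G=(\mathcal G_h,\mathcal G_V)$ takes values in $S\times\mathbb R^{k\times m}$ and does not involve $W$. In particular, $V$ may depend on $Q$ and $h$ through nesting or feedback.

From now on $(z,W)$ is the point of interest, and primed letters denote variables. The system is *locally well-posed* if $\mathcal G$ is $C^1$ near $z$ and the map $z'\mapsto(\mathcal G(z'),\,Q'-V'W^\top)$ has an invertible Jacobian $A$ at $z$. The *induced propagator* $\mathcal P_{\rm core}:\mathbb R^{k\times n}\to S$ sends $B$ to the first component of $A^{-1}(0,0,B)$. Thus it is the $(1,3)$ block of $A^{-1}$, as in Hazelden et al. (2026, Appendix A.4). The kernel is $\mathrm{GeNTK}=JJ^*$, with $J=D_Wh$.

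For any matrix $M$, we identify $M\otimes I_n$ with the map $X\mapsto MX$ on matrices with $n$ columns. This is the usual Kronecker product when entries are listed row by row, and its adjoint is $M^*\otimes I_n$. With this ordering of axes fixed, the factorization below is an equality.

### 3.2 Adding an Input

Inject an input $B\in\mathbb R^{k\times n}$ into the products:

$$
\mathcal G(z')=0,\qquad Q'=V'W'^\top+B. \tag{2}
$$

We use the implicit function theorem in the following form. Let $\Phi(z',p')$ be $C^1$ near a zero $(z,p)$ at which $D_z\Phi$ is invertible. Then, for each $p'$ near $p$, the equation $\Phi(z',p')=0$ has exactly one solution in a fixed neighborhood of $z$. This solution is $C^1$ in $p'$, with derivative $-(D_z\Phi)^{-1}D_p\Phi$ at $p$.

For a locally well-posed system, apply this to $\Phi=(\mathcal G(z'),\,Q'-V'W'^\top-B)$ at $p=(W,0)$. Write $H(W',B)$ for the first component of the solution. Setting $B=0$ recovers the model, and $B$ enters $\Phi$ only as $-(0,0,B)$. Hence

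$$
J=D_WH(W,0),\qquad \mathcal P_{\rm core}=D_BH(W,0). \tag{3}
$$

## 4 Cancelling a Weight Change Yields the Kronecker Core

> **Theorem 1 (Universal Kronecker core; Hazelden et al., 2026).** For every weight-based model whose lifted system is locally well-posed,
> $$
> \mathrm{GeNTK}=\mathcal P_{\rm core}\,(VV^*\otimes I_n)\,\mathcal P_{\rm core}^*. \tag{4}
> $$
> Consequently,
> $$
> \operatorname{rank}(\mathrm{GeNTK})\le\operatorname{rank}(VV^*\otimes I_n)=n\operatorname{rank}(V).
> $$

*Proof.* **(1) Cancel.** For any $U\in\mathbb R^{m\times n}$ we have $Q=V(W+U^\top)^\top-VU$. So the unperturbed triple $(h,V,Q)$ solves Equation 2 with weights $W+U^\top$ and input $-VU$. By local uniqueness, for all small $U$,

$$
H(W+U^\top,\,-VU)=h. \tag{5}
$$

**(2) Differentiate.** In Equation 5, both $V$ and $h$ are constants. Its derivative at $U=0$, read through Equation 3, is

$$
J(U^\top)=\mathcal P_{\rm core}(VU)\qquad\text{for all }U. \tag{6}
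$$

That is, $J\tau=\mathcal P_{\rm core}(V\otimes I_n)$, where $\tau$ is transposition. Since $\tau\tau^*=I$, multiplying each side by its adjoint gives Equation 4.

The rank of a product is at most that of any factor. The middle factor applies $VV^*$ to each of $n$ columns separately, so its rank is $n\operatorname{rank}(VV^*)=n\operatorname{rank}(V)$. ∎

**Interpretation.** To first order, changing the weights amounts to injecting an input whose columns lie in the column space of $V$. The architecture determines how that input propagates, but plays no part in the cancellation. For an error signal $e\in S$, Equation 4 gives $\langle\mathrm{GeNTK}\,e,e\rangle=\|V^*\mathcal P_{\rm core}^*e\|_F^2$, which is the *self-referential bias* of Hazelden et al. (2026, Corollary 2).

### 4.1 Example: A Recurrent Network Attains the Rank Bound

Take $h_0=0$ and

$$
v_t=\operatorname{cat}(h_{t-1},x_t),\qquad q_t=Wv_t,\qquad h_t=\phi(q_t),\qquad W=[\,W_{\rm rec}\;\;W_{\rm in}\,].
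$$

Here $n$ is the number of hidden units, and $V$ has one row $v_t^\top$ for each time and trial. If $\phi$ is $C^1$, the lifted Jacobian is triangular in the order of evaluation, with identity diagonal. The system is therefore well-posed. On each trial, $\mathcal P_{\rm core}$ sends inputs $(b_t)$ to the solution of

$$
\delta h_t=\operatorname{diag}(\phi'(q_t))\,(W_{\rm rec}\,\delta h_{t-1}+b_t),\qquad \delta h_0=0.
$$

For $\phi=\tanh$, the diagonal factor is invertible, so $\delta h$ determines $b$. Then $\mathcal P_{\rm core}$ is injective, and Equation 6 gives $\operatorname{rank}(\mathrm{GeNTK})=\operatorname{rank}(J)=n\operatorname{rank}(V)$.

### 4.2 The Rank Bound Survives Singular and Nonsmooth Constraints

When $VU=0$, there is nothing to cancel and no input is needed. This case alone gives the rank bound. Let $V^+$ be the Moore–Penrose inverse of $V$, so that $VV^+V=V$.

> **Proposition 1 (The core without a constraint Jacobian).** Let $\mathcal G$ be an arbitrary map. Suppose that, for all weights near $W$, Equation 1 has exactly one solution in a fixed neighborhood of $z$, and that its first component is differentiable in the weights at $W$. Then the conclusions of Theorem 1 hold with $\mathcal P_{\rm core}$ replaced by
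> $$
> \widetilde{\mathcal P}(B):=J\big((V^+B)^\top\big).
> $$

*Proof.* If $VU=0$, then $z$ solves Equation 1 with weights $W+tU^\top$ for every $t$. By uniqueness, the state is constant for small $t$, so $J(U^\top)=0$. For general $U$, apply this to $U-V^+VU$ to obtain $J(U^\top)=\widetilde{\mathcal P}(VU)$. This is Equation 6 for $\widetilde{\mathcal P}$, and the proof ends as before. ∎

**Remarks.** In the well-posed case, Equation 6 shows that $\widetilde{\mathcal P}$ and $\mathcal P_{\rm core}$ agree on the range of the core. For a case outside Theorem 1, take the network of Section 4.1 with $\phi=\mathrm{ReLU}$ and $x_1=0$. Then $q_1=0$ for every $W$, so the Jacobian of this lifted system never exists. Proposition 1 still applies whenever the remaining preactivations have no zero entries.

## 5 Discussion

The original proof is also elementary, and the gain lies in the constructions that can be dropped. These are the general decomposition $\mathcal P\mathcal K\mathcal P^*$, the second kernel on the lifted space, the computation of its $3\times3$ block core, and the restriction back to $S$. One substitution, Equation 5, and its derivative replace all four. The Schur complement used afterwards to express $\mathcal P_{\rm core}$ through $\mathcal P$ can be dropped too (Appendix A.3).

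The argument also separates the roles of the hypotheses. The core comes from the relation $Q=VW^\top$ and uniqueness of the state. Invertibility of the lifted Jacobian serves only to guarantee that the response to weights and inputs is locally unique and differentiable.

## A Appendix

The proof of Theorem 1 does not use this appendix. Here we cover the variants of the setting discussed by Hazelden et al. (2026, Appendix A.4).

### A.1 Several Weight Matrices

Suppose the model has weights $W_\ell\in\mathbb R^{n_\ell\times m_\ell}$, with sites $V_\ell$ and products $Q_\ell=V_\ell W_\ell^\top$. Inject an input $B_\ell$ into each product, and let $\mathcal P_\ell=D_{B_\ell}H$. The input $-V_\ell U_\ell$ cancels the weight change $U_\ell^\top$, so Equation 6 holds for each $J_\ell=D_{W_\ell}h$. Since $JJ^*=\sum_\ell J_\ell J_\ell^*$,

$$
\mathrm{GeNTK}=\sum_\ell\mathcal P_\ell\,(V_\ell V_\ell^*\otimes I_{n_\ell})\,\mathcal P_\ell^*,
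\qquad
\operatorname{rank}(\mathrm{GeNTK})\le\sum_\ell n_\ell\operatorname{rank}(V_\ell).
$$

Now pack $W=\operatorname{blockdiag}(W_\ell)$ and $V=\operatorname{blockdiag}(V_\ell)$, with $n=\sum_\ell n_\ell$. The model reads only the diagonal blocks of $Q$. Hence $\mathcal P_{\rm core}B=\sum_\ell\mathcal P_\ell B_{\ell\ell}$ and $\mathcal P_{\rm core}^*e=\operatorname{blockdiag}(\mathcal P_\ell^*e)$. Substitution shows that the sum above equals the right side of Equation 4. The theorem therefore also holds when only the diagonal blocks of the packed matrix are trained.

### A.2 Infinitely Many Weight-Sites

Let $S$ be a real Hilbert space, and replace $\mathbb R^k$ by a real Hilbert space $T$. Regard $V$ as a linear map $\mathbb R^m\to T$, and $Q$ and $B$ as linear maps $\mathbb R^n\to T$, with Hilbert–Schmidt inner products. Well-posedness now means that $\mathcal G$ is Fréchet $C^1$ and that $A$ has a bounded inverse. The implicit function theorem stated in Section 3.2 holds in Banach spaces, so Equation 3 and the proof of Theorem 1 apply unchanged.

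### A.3 Relation to the Unlifted Constraint

Suppose the model is also written as $\mathcal F(h,W)=0$, with $D_h\mathcal F$ invertible. Put $\mathcal P=(D_h\mathcal F)^{-1}$ and $\mathcal K=(D_W\mathcal F)(D_W\mathcal F)^*$. Differentiating the constraint gives $J=-\mathcal P\,D_W\mathcal F$. Thus $JJ^*=\mathcal P\mathcal K\mathcal P^*$, and the two descriptions of GeNTK used by Hazelden et al. agree.

Suppose further that $\mathcal F$ is obtained from $\mathcal G_h$ by eliminating $(V,Q)$, and that the other two constraints have an invertible Jacobian in those variables. The same elimination in Equation 2 gives a constraint $\mathcal F(h',W',B)$, equal to the original one at $B=0$. Differentiating $\mathcal F(H(W,B),W,B)=0$ at $B=0$ yields

$$
\mathcal P_{\rm core}=-\mathcal P\,D_B\mathcal F .
$$

So the induced propagator is the original propagator applied to the immediate effect of the injected input.
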